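# Clipped Gradient Tracking over Directed Graphs up to the Exact Limit of Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning often involves losses whose curvature grows with their gradient. Bo and Wang proved that clipped gradient tracking finds an $\epsilon$-stationary point over directed graphs under three conditions: linear curvature growth, a gradient dissimilarity bound, and a clipping threshold that shrinks with the iteration budget. We remove all three. Suppose that $N$ local objectives satisfy $\|\nabla^2f_i\|\le\varphi(\|\nabla f_i\|)$ and that their initial gaps average at most $\Delta$. If $N\Delta<\int_0^\infty s\,ds/\varphi(s)$, the same algorithm with constant parameters is $\epsilon$-stationary at all but $\mathcal O(\epsilon^{-2})$ iterations. If the inequality is reversed, no algorithm has a finite dimension-free complexity, even with randomization and free communication. Under $(L_0,L_1)$-smoothness and the original dissimilarity bound, the dependence on $\Delta$ improves from quartic to linear. Without a dissimilarity bound, our rates are optimal up to network factors for every subquadratic power growth, and they have the optimal exponent for quadratic growth.

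## I. Introduction

Many learning and control tasks are solved by agents that hold private data and exchange messages only with neighbors, often along one-way links. Their common goal is

$$\min_{\theta\in\mathbb R^d}F(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta),\tag{1}$$

where $f_i$ may be nonconvex and is known only to agent $i$.

Classical guarantees for (1) require Lipschitz gradients. Zhang et al. [2] observed that the curvature of neural network losses instead grows with the gradient. Their model and its extension by Li et al. [3] take the form

$$\|\nabla^2f_i(\theta)\|\le\varphi(\|\nabla f_i(\theta)\|)\qquad\text{for all }\theta.\tag{2}$$

The choice $\varphi(s)=L_0+L_1s$ is called $(L_0,L_1)$-smoothness.

For a single function with initial gap $\Delta$, the optimal complexity under linear growth is $\Theta(L_0\Delta/\epsilon^2+L_1\Delta/\epsilon)$; the lower bound is due to Liang and Luo [5]. Li et al. [3] handled subquadratic $\varphi$. Tyurin [4] obtained $\mathcal O(L_0\Delta/\epsilon^2+L_1\Delta)$ for $\varphi(s)=L_0+L_1s^2$, and treated superquadratic growth by assuming globally bounded gradients.

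The decentralized problem is harder because (2) is not preserved by averaging. On undirected graphs, Luo et al. [6] treated linear growth under bounded gradient dissimilarity and asked whether that assumption can be dropped. Also on undirected graphs, Mei and Zhang [7] analyzed clipped tracking with stepsizes computed from known local smoothness constants. Their framework covers growth exponents up to one. If only $F$ is bounded below, linear growth without a dissimilarity bound admits no finite dimension-free complexity [5]. With a central server, lower bounds on the individual $f_i$ have been used in place of a dissimilarity bound [8], [9].

For directed graphs, the closest result is that of Bo and Wang [1]. They clip the tracking variable of Push–Pull [10] and assume linear growth together with

$$\|\nabla f_i(\theta)-\nabla F(\theta)\|\le(\ell-1)\|\nabla F(\theta)\|+b.\tag{3}$$

Their Theorem 1 produces one $\epsilon$-stationary iterate among the first $K=\mathcal O(1/(\alpha^2\epsilon^2))$. It requires the clipping threshold $1/\sqrt K$ and a stepsize $\alpha$ that decreases with $\Delta$.

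We show that the reach of their algorithm is governed by the integral

$$\Psi(s)=\int_0^s\frac{t\,dt}{\varphi(t)},\qquad\Psi_\infty=\lim_{s\to\infty}\Psi(s)\in(0,\infty].$$

The contributions are the following.

- **Convergence for general growth.** Whenever $N\Delta<\Psi_\infty$, the algorithm converges with any fixed clipping threshold and a suitable constant stepsize, without (3). Every agent is $\epsilon$-stationary at all but $\mathcal O(\epsilon^{-2})$ iterations (Theorem 1). This covers every $\Delta$ even for growth like $s^2\log s$.

- **An exact threshold.** If $N\Delta>\Psi_\infty$, no algorithm has finite dimension-free complexity (Theorem 2). To our knowledge, this threshold is new even for $N=1$. It also shows that the bounded gradient assumption in [4] cannot simply be removed.

- **An optimal rate in the original setting.** For linear growth, the number of iterations is, up to network factors,
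$$\mathcal O\Big(1+\frac{\Delta}{\epsilon^2}\big[L_0+L_1\min\{b+\ell\epsilon,\;L_1\Delta\}\big]\Big).\tag{4}$$
For $N\ge2$, we prove a matching lower bound when $\ell\ge4$ or when (3) is not imposed (Theorem 3).

- **Optimal rates for faster growth.** Without (3), the bounds match for $\varphi(s)=L_0+L_1s^\rho$ with $0<\rho<2$. For $\rho=2$ and $N\ge2$, the complexity is $\exp((1+o(1))NL_1\Delta)$ as $\Delta\to\infty$, although it is linear in $\Delta$ for one agent.

Section II states the assumptions, and Section III recalls the algorithm and specifies its parameters. Section IV proves convergence, Section V gives the lower bounds, and Section VI concludes. Technical proofs are in the appendices.

*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the maximum absolute row sum. The matrices $\boldsymbol x^k$, $\boldsymbol y^k$ and $\nabla f(\boldsymbol x^k)$ have rows $x_i^k$, $y_i^k$ and $\nabla f_i(x_i^k)$. A positive number divided by zero is $\infty$. In complexity bounds, $\mathcal O(\cdot)$ hides factors that depend only on $N$, the mixing matrices and, where present, $\rho$.

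## II. Problem Formulation and Preliminaries

All agents start from a common point $\theta^0$. The algorithm in [1] is stated with arbitrary starting points, but the consensus bound in [1, Lemma 9] at $k=0$ requires them to agree up to $\mathcal O(\alpha/\sqrt K)$.

**Assumption 1.** Each $\underline f_i=\inf f_i$ is finite. With $\underline f=\frac1N\sum_i\underline f_i$, the number $\Delta>0$ satisfies $F(\theta^0)-\underline f\le\Delta$.

This is Assumption 1 of [1], where $\frac1N\sum_if_i(x_i)$ is required to be bounded below over all stacked variables.

**Assumption 2.** Each $f_i$ is $C^2$ and satisfies (2), where $\varphi:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing.

Agent-dependent growth functions are covered by taking their maximum.

**Assumption 3.** Inequality (3) holds with $\ell\ge1$ and $b\in(0,\infty]$. The value $b=\infty$ means that no dissimilarity bound is imposed.

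The first lemma is a sharp integral form of the gradient bound in [3, Lemma 3.5].

**Lemma 1.** Under Assumptions 1 and 2, for every $i$ and $\theta$,

$$\frac{\|\nabla f_i(\theta)\|^2}{2\varphi(\|\nabla f_i(\theta)\|)}\le\Psi(\|\nabla f_i(\theta)\|)\le f_i(\theta)-\underline f_i.\tag{5}$$

*Proof.* See Appendix A. ∎

Suppose that $N\Delta<\Psi_\infty$, and fix $\delta\in(0,1]$ with $(1+\delta)N\Delta<\Psi_\infty$. Define

$$\mathcal D=\{\theta:F(\theta)-\underline f\le(1+\delta)\Delta\},\qquad G_j=\Psi^{-1}\Big(\frac{(1+\delta)N\Delta}{j}\Big)\quad(j=1,2),$$

$$\Gamma(s)=\min\{G_1,\;N(s+G_2),\;\ell s+b\}.$$

**Lemma 2.** Under Assumptions 1–3, $\|\nabla f_i(\theta)\|\le\Gamma(\|\nabla F(\theta)\|)$ for all $i$ and all $\theta\in\mathcal D$.

*Proof.* The gaps $f_i(\theta)-\underline f_i$ are nonnegative and sum to at most $(1+\delta)N\Delta$. By (5), all local gradients have norm at most $G_1$, and all but at most one have norm at most $G_2$. The remaining one equals $N\nabla F-\sum_{j\ne i}\nabla f_j$, which gives the second bound in $\Gamma$. The third follows from (3). ∎

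The network assumption is that of [1].

**Assumption 4.** The matrices $R$ and $C$ are nonnegative with positive diagonals, $R\mathbf 1=\mathbf 1$, and $\mathbf 1^\top C=\mathbf 1^\top$. The graph of $R$ has a spanning tree, and the graph of $C$ is strongly connected.

**Lemma 3** ([10], as recorded in [1, Lemmas 4 and 5]). There are vectors $u\ge0$ and $v>0$ with $u^\top R=u^\top$, $Cv=v$ and $u^\top\mathbf 1=v^\top\mathbf 1=N$. Both $R-\mathbf 1u^\top/N$ and $C-v\mathbf 1^\top/N$ have spectral radius less than one.

Put $\bar v=\max_iv_i$, $\mu=u^\top v/(N\bar v)\in(0,1]$ and $V=\operatorname{diag}(v)$. For $j\ge0$, let

$$r_j=\|R^j-\mathbf 1u^\top/N\|_\infty,\qquad Q_j=V^{-1}C^j-\mathbf 1\mathbf 1^\top/N,\qquad q_j=\|Q_j\|_\infty.$$

By Lemma 3, $r_j$ and $q_j$ decay geometrically. We can therefore fix $\tau_R,\tau_C\ge1$ such that

$$\sum_{j\ge0}e^{j/\tau_R}r_j\le\tau_R,\qquad\sum_{j\ge0}e^{j/\tau_C}q_j\le\tau_C.\tag{6}$$

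## III. The Algorithm

We study the method of Bo and Wang with its updates unchanged. Write $\operatorname{clip}(y)=\min\{1,c_0/\|y\|\}\,y$.

**Algorithm 1: Clipped gradient tracking [1].** Set $x_i^0=\theta^0$ and $y_i^0=\nabla f_i(\theta^0)$. For $k=0,1,\dots$, each agent computes

$$x_i^{k+1}=\sum_jR_{ij}x_j^k-\alpha\operatorname{clip}(y_i^k),$$

$$y_i^{k+1}=\sum_jC_{ij}y_j^k+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k).$$

To set the parameters, choose $M_0>0$ and $M_1\ge0$ with

$$\varphi(\Gamma(s))\le M_0+M_1s\qquad\text{for all }s\ge0.\tag{7}$$

The pair $(\varphi(G_1),0)$ always qualifies. Then take any $c_0>0$ and any stepsize satisfying

$$0<\alpha\le\frac{\gamma}{\bar vM_0+c_0M_1+c_0^2/(\bar v\Delta)},\qquad\gamma=\frac{\delta}{100\,\tau_C(\tau_R+N\tau_C)}.\tag{8}$$

Neither parameter depends on the target accuracy or on an iteration budget.

## IV. Convergence Analysis

We bound the network errors in a norm weighted by the effective stepsize. An induction in the spirit of [3] then keeps the iterates in $\mathcal D$. Related ideas appear in [6], which weights the consensus error by the gradient norm, and in [7], which uses the slow variation of curvature along clipped steps.

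### A. Matrix Formulation and Error Definitions

Let $\eta=\alpha c_0$ and $s_i^k=\alpha\operatorname{clip}(y_i^k)$. Define

$$\bar x^k=\frac1N\sum_iu_ix_i^k,\qquad\bar y^k=\frac1N\sum_iy_i^k,\qquad g_k=\nabla F(\bar x^k).$$

Column stochasticity gives $\bar y^k=\frac1N\sum_i\nabla f_i(x_i^k)$. We also have $\bar x^{k+1}=\bar x^k-\frac1N\sum_iu_is_i^k$.

The step length, consensus error and tracking error are

$$S_k=\max_i\|s_i^k\|\le\eta,\qquad X_k=\max_i\|x_i^k-\bar x^k\|,\qquad E_k=\max_i\|y_i^k/v_i-g_k\|.$$

Unrolling the two updates yields

$$X_k\le\sum_{t<k}r_{k-1-t}S_t\le\tau_R\eta,\tag{9}$$

$$V^{-1}\boldsymbol y^k-\mathbf 1(\bar y^k)^\top=Q_k\boldsymbol y^0+\sum_{t<k}Q_{k-1-t}\big(\nabla f(\boldsymbol x^{t+1})-\nabla f(\boldsymbol x^t)\big).\tag{10}$$

Let $\mathcal B_k$ be the closed ball of radius $2\tau_R\eta$ around $\bar x^k$. By (9), it contains $\bar x^{k+1}$ and all the points $x_i^k$ and $x_i^{k+1}$.

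Finally, put $m(\theta)=\max\{c_0/\bar v,\|\nabla F(\theta)\|\}$ and $m_k=m(\bar x^k)$. The effective stepsizes are

$$a_{i,k}=\alpha\min\Big\{v_i,\frac{c_0}{\|g_k\|}\Big\}=\min\Big\{\alpha v_i,\frac{\eta}{m_k}\Big\},\qquad a_k=\frac1N\sum_iu_ia_{i,k}.$$

Since $\eta/m_k\le\alpha\bar v$, we have $a_{i,k}\ge(v_i/\bar v)\eta/m_k$. Hence

$$\mu\eta/m_k\le a_k\le\eta/m_k.\tag{11}$$

### B. Auxiliary Results

The following is a reformulation of [1, Lemma 8].

**Lemma 4.** For all $i$ and $k$, $\|s_i^k-a_{i,k}g_k\|\le2a_{i,k}E_k$.

*Proof.* See Appendix B. ∎

Call iteration $k$ *regular* if $\|\nabla^2f_i(\theta)\|\le\gamma m(\theta)/\eta$ for all $i$ and all $\theta\in\mathcal B_k$. Define

$$\lambda_k=\frac{2\gamma m_k}{\eta},\qquad Z_k=\|g_k\|+\frac{m_kX_k}{\tau_R\eta},\qquad G_0=\max_i\|\nabla f_i(\theta^0)\|.$$

**Lemma 5.** Let the $f_i$ be $C^2$, let Assumption 4 hold, and let $\gamma$ be any number in $(0,1/(100\tau_R\tau_C)]$. If iterations $0,\dots,K-1$ are regular, then each $\nabla f_i$ is $\lambda_k$-Lipschitz on $\mathcal B_k$ for $k<K$, and

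$$F(\bar x^K)+\frac1{24}\sum_{k<K}a_kZ_k^2\le F(\theta^0)+10\tau_C^2a_0G_0^2.\tag{12}$$

*Proof.* *Slow variation.* On $\mathcal B_k$ we have $\|\nabla^2F\|\le\gamma m/\eta$. Integrating along segments shows that $\log m$ is $(\gamma/\eta)$-Lipschitz there. Thus $m\le e^{2\tau_R\gamma}m_k\le2m_k$ on $\mathcal B_k$, which proves the Lipschitz claim.

Since $\|\bar x^{k+1}-\bar x^k\|\le\eta$, we also have $|\log(m_{k+1}/m_k)|\le\gamma$. Consequently, both $w_k=\sqrt{a_k}$ and $w_k=\sqrt{a_k}\lambda_k$ satisfy

$$w_k\le e^{2\gamma(k-t)}w_t\qquad(0\le t\le k<K).\tag{13}$$

*Consensus error.* For a scalar or vector sequence $z$, write $|z|_a=(\sum_{k<K}a_k\|z_k\|^2)^{1/2}$. Products of sequences are taken termwise. Lemma 4 gives $S_k\le(\eta/m_k)(\|g_k\|+2E_k)$, so

$$\Sigma:=|\lambda S|_a\le2\gamma(|g|_a+2|E|_a).\tag{14}$$

Let $X_k^+=X_{k+1}$. Multiply the bounds (9) for $X_k$ and $X_{k+1}$ by $\sqrt{a_k}\lambda_k$, move the weight inside the sum using (13), and apply Young's convolution inequality. By (6) and $e^{2\gamma}\le1.1$,

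$$|\lambda X|_a\le1.1\tau_R\Sigma,\qquad|\lambda X^+|_a\le\tau_R\Sigma.\tag{15}$$

*Tracking error.* We have $\|\bar y^k-g_k\|\le\lambda_kX_k$ and $\|x_i^{t+1}-x_i^t\|\le X_{t+1}+S_t+X_t$. Hence (10) gives

$$E_k\le q_kG_0+\sum_{t<k}q_{k-1-t}\lambda_t(X_{t+1}+S_t+X_t)+\lambda_kX_k.$$

Put $I=\tau_C\sqrt{a_0}\,G_0$. The same convolution argument, now with weight $\sqrt{a_k}$, yields

$$|E|_a\le I+1.1\tau_C\cdot3.1\tau_R\Sigma+1.1\tau_R\Sigma\le I+5\tau_R\tau_C\Sigma.$$

By (14), the last term is at most $(|g|_a+2|E|_a)/10$. Therefore

$$|E|_a\le\tfrac54I+\tfrac18|g|_a,\qquad|E|_a^2\le\tfrac{25}8I^2+\tfrac1{32}|g|_a^2.\tag{16}$$

*Descent.* By Lemma 4, $\bar x^{k+1}=\bar x^k-a_k(g_k+e_k)$ with $\|e_k\|\le2E_k$. Since $a_k\lambda_k\le2\gamma\le1$,

$$F(\bar x^{k+1})-F(\bar x^k)\le-a_k\langle g_k,g_k+e_k\rangle+\frac{a_k}2\|g_k+e_k\|^2\le-\frac{a_k}2\|g_k\|^2+2a_kE_k^2.$$

Summing over $k<K$ and using (16), we obtain

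$$F(\bar x^K)+\tfrac14\big(|g|_a^2+4|E|_a^2\big)\le F(\theta^0)-\tfrac14|g|_a^2+3|E|_a^2\le F(\theta^0)+10I^2.$$

Finally, (14) and (15) give

$$|Z|_a\le|g|_a+\frac{|\lambda X|_a}{2\gamma\tau_R}\le2.1|g|_a+2.2|E|_a.$$

By Cauchy–Schwarz, $|Z|_a^2\le6(|g|_a^2+4|E|_a^2)$, and (12) follows. ∎

We now verify regularity along the whole trajectory.

**Lemma 6.** Suppose that Assumptions 1–4 hold, $N\Delta<\Psi_\infty$, and the parameters satisfy (7) and (8). Then every iteration is regular, and $\sum_{k\ge0}a_kZ_k^2\le30\Delta$.

*Proof.* On $\mathcal D$, Lemma 2, (7) and (8) give

$$\varphi(\|\nabla f_i\|)\le M_0+M_1\|\nabla F\|\le\Big(\frac{\bar vM_0}{c_0}+M_1\Big)m\le\frac{\gamma m}{\eta}.\tag{17}$$

So iteration $k$ is regular whenever $\mathcal B_k\subset\mathcal D$. Combining (17) with (5) gives

$$\|\nabla F\|^2\le\frac1N\sum_i\|\nabla f_i\|^2\le\frac{2\gamma m}{\eta}(F-\underline f)\qquad\text{on }\mathcal D.\tag{18}$$

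If $m=\|\nabla F\|$, then (18) implies $m\le4\gamma\Delta/\eta$. Otherwise $m=c_0/\bar v\le\gamma\Delta/\eta$ by (8). In both cases,

$$\|\nabla F\|\le4\gamma\Delta/\eta\qquad\text{on }\mathcal D.\tag{19}$$

At $\theta^0$, (11) and (18) give $a_0G_0^2\le2\gamma N\Delta$. Hence $10\tau_C^2a_0G_0^2\le\delta\Delta/5$.

Suppose that iterations $0,\dots,K-1$ are regular, which is vacuous for $K=0$. Lemma 5 yields

$$F(\bar x^K)-\underline f+\frac1{24}\sum_{k<K}a_kZ_k^2\le(1+\delta/5)\Delta.\tag{20}$$

Follow any segment in $\mathcal B_K$ that starts at $\bar x^K$. While it stays in $\mathcal D$, (19) limits the increase of $F$ to $8\tau_R\gamma\Delta\le0.08\,\delta\Delta$. Thus $F-\underline f$ cannot reach $(1+\delta)\Delta$ on the segment. It follows that $\mathcal B_K\subset\mathcal D$, so iteration $K$ is regular.

By induction, (20) holds for all $K$. Since $F\ge\underline f$, the series is at most $24(1+\delta/5)\Delta\le30\Delta$. ∎

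### C. Convergence Results

**Theorem 1.** Let Assumptions 1–4 hold, possibly with $b=\infty$, and suppose that $N\Delta<\Psi_\infty$. Run Algorithm 1 with parameters satisfying (7) and (8). For every $\epsilon>0$, all but at most

$$K_\epsilon=\frac{30\Delta}{\mu\alpha}\max\Big\{\frac1{\bar v\epsilon^2},\;\frac1{c_0\epsilon}\Big\}\tag{21}$$

indices $k\ge0$ satisfy both of the following:

1. $\|\nabla F(\bar x^k)\|\le\epsilon$ and $\max_i\|\nabla F(x_i^k)\|\le\epsilon$;
2. $\max_i\|x_i^k-\bar x^k\|\le\tau_R\bar v\alpha\epsilon$.

In particular, $\nabla F(x_i^k)\to0$ and $x_i^k-\bar x^k\to0$ for every $i$. The choice

$$c_0=\bar v\min\{M_0/M_1,\sqrt{M_0\Delta}\},\qquad\alpha=\frac{\gamma}{3\bar vM_0}\tag{22}$$

satisfies (8) and gives

$$K_\epsilon\le\frac{90}{\mu\gamma}\max\Big\{1,\;\frac{M_0\Delta}{\epsilon^2},\;\frac{M_1\Delta}{\epsilon}\Big\}.\tag{23}$$

*Proof.* Suppose that $Z_k\le\epsilon$. Then $\|g_k\|\le\epsilon$. Since iteration $k$ is regular and $2\gamma\tau_R\le1$,

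$$\|\nabla F(x_i^k)\|\le\|g_k\|+\lambda_kX_k\le Z_k\le\epsilon.$$

Also, $X_k\le\tau_R\eta\epsilon/m_k\le\tau_R\bar v\alpha\epsilon$.

Suppose instead that $Z_k>\epsilon$. From (11) and $m_k\le\max\{c_0/\bar v,Z_k\}$, we get

$$a_kZ_k^2\ge\mu\alpha\min\{\bar v\epsilon^2,c_0\epsilon\}.$$

By Lemma 6, there are at most $K_\epsilon$ such indices.

Under (22), each term in the denominator of the bound on $\alpha$ in (8) is at most $\bar vM_0$, so (8) holds. Substituting (22) into (21) and using $\sqrt t\le\max\{1,t\}$ with $t=M_0\Delta/\epsilon^2$ proves (23). ∎

**Corollary 1.** Let $\varphi(s)=L_0+L_1s^\rho$ with $L_0,L_1>0$. For suitable $M_0$ and $M_1$, the choice (22) gives the following bounds.

(a) If $\rho=1$, then $K_\epsilon$ is bounded by (4).

(b) If $0<\rho<2$, then
$$K_\epsilon=\mathcal O\Big(1+\frac\Delta{\epsilon^2}\big[L_0+(L_1^2\Delta^\rho)^{1/(2-\rho)}\big]\Big).$$

(c) If $\rho=2$, then for each $\delta\in(0,1]$,
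$$K_\epsilon=\mathcal O\Big(\frac1\delta+\frac{e^{(1+\delta)NL_1\Delta}}{\delta}\Big[\frac{L_0\Delta}{\epsilon^2}+\frac{\sqrt{L_0L_1}\,\Delta}{\epsilon}\Big]\Big).$$

*Proof.* In all three cases, $\Psi_\infty=\infty$.

For (b), take $\delta=1$ and $(M_0,M_1)=(\varphi(G_1),0)$. From $G_1^2\le2\varphi(G_1)\Psi(G_1)=4N\Delta M_0$, we get $M_0\le L_0+L_1(4N\Delta M_0)^{\rho/2}$. Therefore

$$M_0\le\max\big\{2L_0,\;(4L_1^2(4N\Delta)^\rho)^{1/(2-\rho)}\big\}.$$

For (a), use the better of this pair and, if $b<\infty$, the pair $(L_0+L_1b,\ \ell L_1)$.

For (c), integration gives $\varphi(\Psi^{-1}(t))=L_0e^{2L_1t}$. If $s\le G_2$, then $\varphi(\Gamma(s))\le4N^2\varphi(G_2)$. If $s>G_2$, then $\Gamma(s)^2\le2NG_1s$. Thus (7) holds with

$$M_0=4N^2L_0e^{(1+\delta)NL_1\Delta},\qquad M_1=2NL_1G_1\le2N\sqrt{L_0L_1}\,e^{(1+\delta)NL_1\Delta}.\qquad∎$$

**Remark 1.** In [1, Theorem 1], $1/\alpha$ is at least of order $L_0+L_1^2\Delta$. Keeping the gap explicit in that proof gives an iteration bound of order $\Delta^2/(\alpha^2\epsilon^2)$, which is quartic in $\Delta$. Under the same assumptions, (4) is linear in $\Delta$. The squared consensus error also improves from $\epsilon$ to order $\epsilon^2$, and a single run serves every accuracy.

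**Remark 2.** For linear growth with $b<\infty$, the parameters need not depend on $\Delta$, and only $F$ needs to be bounded below. Take $\gamma=1/(100\tau_R\tau_C)$ and $\alpha[\bar v(L_0+L_1b)+c_0\ell L_1]\le\gamma$. Then (17) holds on all of $\mathbb R^d$, so every iteration is regular. Lemma 5 gives (21) with $30\Delta$ replaced by $24(F(\theta^0)-\inf F+10\tau_C^2a_0G_0^2)$.

## V. Lower Bounds

We compare Algorithm 1 with all algorithms of the following kind. In each round, an algorithm selects $N$ points as measurable functions of a random seed and of earlier answers. It receives the values, gradients and Hessians of all the $f_i$ at all these points. Communication is free.

Fix $N,\varphi,\Delta,\ell,b$ and $\epsilon$, and consider all instances with $\theta^0=0$ that satisfy Assumptions 1–3. Let $K^\star$ be the least $K$ with this property: in every dimension, some algorithm queries a point with $\|\nabla F\|\le\epsilon$ within $K$ rounds, with probability at least $1/2$ on every instance. Set $K^\star=\infty$ if there is no such $K$. When $N\Delta<\Psi_\infty$, Theorem 1 gives $K^\star\le K_\epsilon+1$.

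### A. The Solvability Threshold

**Theorem 2.** Suppose that $\Psi_\infty<\infty$, and let $\epsilon>0$.

(a) If $N\Delta>\Psi_\infty$ and $b=\infty$, then $K^\star=\infty$.

(b) If $\Delta>4\Psi_\infty$, then $K^\star=\infty$ for every $\ell$ and $b$. This holds even on instances with $f_1=\dots=f_N$ and $\|\nabla f_i(0)\|=2\epsilon$.

*Proof.* See Appendix D. ∎

Part (a) shows that the threshold in Theorem 1 is exact, including its constant. Part (b) shows that bounding the dissimilarity and the initial gradient does not remove the obstruction. Together with Theorem 1, it gives, for any $\ell$ and $b$,

$$K^\star<\infty\ \text{ for every }\Delta\quad\Longleftrightarrow\quad\int_0^\infty\frac{s\,ds}{\varphi(s)}=\infty.$$

### B. Optimality of the Rates

**Theorem 3.** There is an absolute constant $c>0$ such that the following hold for $N\ge2$.

(a) If $\varphi$ is unbounded, $N\Delta<\Psi_\infty$, $b=\infty$ and $\delta\in(0,1)$, then
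$$K^\star\ge\frac{c\,\delta^2\Delta}{N\epsilon^2}\,\varphi\Big(\Psi^{-1}\Big(\frac{(1-\delta)N\Delta}2\Big)\Big).$$

(b) If $\varphi(s)=L_0+L_1s$ with $L_0,L_1>0$, $\ell\ge4$ and $b\in(0,\infty]$, then
$$K^\star\ge\frac{c\,\Delta}{\epsilon^2}\big[L_0+L_1\min\{b+\ell\epsilon,\;L_1\Delta\}\big].$$

*Proof.* See Appendix E. ∎

Part (b) matches (4). For $\varphi(s)=L_0+L_1s^\rho$ with $\rho<2$, we have $\Psi^{-1}(t)\ge((2-\rho)L_1t)^{1/(2-\rho)}$. So part (a) with $\delta=1/2$ matches Corollary 1(b), up to factors depending on $\rho$ and the network.

For $\rho=2$, part (a) reads

$$K^\star\ge\frac{c\,\delta^2L_0\Delta}{N\epsilon^2}\,e^{(1-\delta)NL_1\Delta}.$$

Since $\delta$ is arbitrary here and in Corollary 1(c), we obtain $\log K^\star=(1+o(1))NL_1\Delta$ as $\Delta\to\infty$ with the other parameters fixed.

## VI. Conclusions

Clipped gradient tracking with constant parameters converges over directed graphs whenever $N\Delta<\int_0^\infty s\,ds/\varphi(s)$, and no method has a finite dimension-free guarantee above this threshold. Below it, we obtained optimal rates for subquadratic power growth and the optimal exponent for quadratic growth.

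The boundary case $N\Delta=\Psi_\infty$ is not settled here, nor is the optimality of the $b$ term in (4) when $\ell<4$. We do not claim that the network factor $1/(\mu\gamma)$ is optimal. On undirected graphs, the multiple-gossip method of [6] has a better dependence on the spectral gap.

## Appendix A: Proof of Lemma 1

The first inequality holds because $\varphi$ is nondecreasing.

For the second, write $f=f_i$ and solve $\dot z=-\nabla f(z)$ with $z(0)=\theta$. The bound $\int_0^t\|\dot z\|^2\le f(\theta)-\inf f$ shows that the solution has finite length on bounded intervals, so it exists for all $t\ge0$. The same bound provides times $t_n$ with $\nabla f(z(t_n))\to0$.

The map $g\mapsto\Psi(\|g\|)$ is $C^1$ with gradient $g/\varphi(\|g\|)$. Along the flow, therefore,

$$\frac d{dt}\big[f-\Psi(\|\nabla f\|)\big]=-\|\nabla f\|^2+\frac{\langle\nabla f,\nabla^2f\,\nabla f\rangle}{\varphi(\|\nabla f\|)}\le0.$$

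Comparing times $0$ and $t_n$ and letting $n\to\infty$ gives $f(\theta)-\Psi(\|\nabla f(\theta)\|)\ge\inf f$. ∎

## Appendix B: Proof of Lemma 4

Let $n(y)=\max\{c_0,\|y\|\}$, so that $\operatorname{clip}(y)=c_0y/n(y)$. We have

$$\frac y{n(y)}-\frac w{n(w)}=\frac{y-w}{n(w)}+\frac y{n(y)}\cdot\frac{n(w)-n(y)}{n(w)}.$$

Since $n$ is $1$-Lipschitz, $\|\operatorname{clip}(y)-\operatorname{clip}(w)\|\le2c_0\|y-w\|/n(w)$. Take $y=y_i^k$ and $w=v_ig_k$. Then $\|y-w\|\le v_iE_k$ and $\alpha c_0v_i/n(w)=a_{i,k}$, which proves the claim. ∎

## Appendix C: Some Useful Lemmas

Symbols introduced in Appendices C–E are local to them, and $\bar C$ denotes an absolute constant that may change from line to line. Lemmas 7 and 9 adapt the chain function and the random rotation argument of Carmon et al. [11]. A weak quadratic term like the one in Lemma 9 is also used in [5].

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let

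$$\omega(t)=1-\sigma(|t|-2),\qquad\beta(t)=\int_{-\infty}^t\omega(s)\,ds,\qquad\chi(t)=\int_0^t\sigma(|s|-1)\,ds.$$

For $\xi\in\mathbb R^T$, with the convention $\xi_0=2$, define

$$H(\xi)=\sum_{t=1}^T\big[\sigma(-\xi_{t-1}-1)\beta(-\xi_t)-\sigma(\xi_{t-1}-1)\beta(\xi_t)\big],\qquad\tilde H(\xi)=H(\xi)-\chi(\xi_T).$$

**Lemma 7.**

1. We have $|H|\le6T$. Both $H$ and $\tilde H$ have gradient norm at most $\bar C\sqrt T$ and Hessian norm at most $\bar C$.
2. We have $\partial_tH\le0$, with equality when $|\xi_t|\ge3$.
3. We have $\|\nabla H\|\ge1$ when $|\xi_T|\le2$, and $\|\nabla\tilde H\|\ge1$ everywhere.
4. If $|\xi_t|,\dots,|\xi_T|<1$, then $\tilde H(\xi)=H(\xi)=H(\xi_1,\dots,\xi_t,0,\dots,0)$.

*Proof.* At most one product in each summand is nonzero, and $0\le\beta\le6$. The first and second partial derivatives are bounded by absolute constants, and the Hessians are tridiagonal. This proves part 1.

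Differentiation gives

$$\partial_tH=-\sigma(|\xi_{t-1}|-1)\omega(\xi_t)-\sigma'(-\xi_t-1)\beta(-\xi_{t+1})-\sigma'(\xi_t-1)\beta(\xi_{t+1}),$$

where the last two terms are absent for $t=T$. This proves part 2.

If $|\xi_T|\le2$, the first $t\ge1$ with $|\xi_t|\le2$ satisfies $\partial_t\tilde H\le\partial_tH\le-1$. If $|\xi_T|>2$, then $\partial_T\tilde H\le-\chi'(\xi_T)=-1$. This proves part 3.

In part 4, $\chi(\xi_T)$ and all summands after the $t$-th vanish. ∎

The next lemma shows that a slope $G$ can be built up at a cost in function value arbitrarily close to $\Psi(G)$.

**Lemma 8.** Let $0\le g<G$ and $\varsigma>0$. There are $l>0$ and a convex $C^2$ function $P$, called a *ramp*, such that $P(0)=0$ and

$$P'=g\text{ on }(-\infty,0],\quad P'=G\text{ on }[l,\infty),\quad P(l)\le\Psi(G)+\varsigma,\quad\sup\frac{P''}{\varphi(P')}<1.$$

*Proof.* Let $J(s)=\int_g^sdt/\varphi(t)$ and $l=J(G)+\varsigma/G$. Since $J(G)<l$, there is a continuous $\nu:\mathbb R\to[0,1)$ that vanishes outside $[0,l]$ and has integral $J(G)$. Define $P(0)=0$ and $P'(t)=J^{-1}(\int_{-\infty}^t\nu)$. Then $P''=\nu\,\varphi(P')$, and

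$$P(l)=\int_0^l\frac{P'P''}{\varphi(P')}+\int_0^lP'(1-\nu)\le\Psi(G)+G(l-J(G))=\Psi(G)+\varsigma.\qquad∎$$

Write $w=(z,\xi)\in\mathbb R\times\mathbb R^T$. A family of $C^2$ functions $h_1,\dots,h_N$ of $w$, with average $\bar h$, is *$T$-hard* if the following hold for some $\lambda>0$.

- **(H1)** The gradients and Hessians are bounded, each $\langle\nabla h_i(w),w\rangle$ is bounded below, and $\frac1N\sum_i(h_i(0)-\inf h_i)\le\Delta$.
- **(H2)** For each $i$, $\sup\|\nabla^2h_i\|/\varphi(\|\nabla h_i\|)<1$.
- **(H3)** If $|\xi_t|,\dots,|\xi_T|<\lambda$, then $h_i(z,\xi)=h_i(z,\xi_1,\dots,\xi_t,0,\dots,0)$.
- **(H4)** If $|\xi_T|<\lambda$, then $\|\nabla\bar h(w)\|\ge2\epsilon$.

**Lemma 9.** Let $\varphi$ be unbounded and let $(h_i)$ be $T$-hard. In a sufficiently large dimension, every algorithm has an instance satisfying Assumptions 1 and 2 on which it succeeds within $T$ rounds with probability at most $1/4$.

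The instance has $\|\nabla f_i(0)\|=\|\nabla h_i(0)\|$, and its objectives are identical if the $h_i$ are. It satisfies (3) with $(\ell,b)$ if $\ell>1$ and the $h_i$ satisfy (3) with $(\ell,b/2)$.

*Proof.* *The instance.* Let $U$ have orthonormal columns $U_0,\dots,U_T\in\mathbb R^d$. For $r\ge1$ and $\kappa>0$, set

$$\pi(\theta)=\big(1-\sigma(\|\theta\|/r-1)\big)\theta,\qquad f_i(\theta)=h_i(U^\top\pi(\theta))+\frac\kappa2\|\theta\|^2.$$

The map $\pi$ is the identity on the ball of radius $r$ and has norm at most $2r$. Its first two derivatives are bounded by an absolute constant. Hence some $B$, independent of $r$, $d$ and $U$, bounds the gradients and Hessians of both $h_i$ and $h_i(U^\top\pi(\cdot))$. Enlarge $B$ so that $\langle\nabla h_i(w),w\rangle\ge-B$.

Assumption 1 holds because $f_i(0)=h_i(0)$ and $\inf f_i\ge\inf h_i$. The claims about initial gradients and identical objectives follow from the formula for $f_i$.

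For $\|\theta\|\le r$ and $w=U^\top\theta$, we have

$$\|\nabla f_i(\theta)\|^2=\|U\nabla h_i(w)+\kappa\theta\|^2\ge\|\nabla h_i(w)\|^2-2\kappa B,$$

and the same holds for $F$ and $\bar h$. Moreover, $\|\nabla^2f_i\|\le\|\nabla^2h_i\|+\kappa$ and $\|\nabla f_i-\nabla F\|=\|\nabla h_i-\nabla\bar h\|$. Condition (H2) leaves a uniform positive margin because $\varphi\ge\varphi(0)>0$, and $\varphi$ is uniformly continuous on $[0,B]$. So a small $\kappa$, independent of $r$, ensures three things on this ball: condition (2), the asserted form of (3), and $\|\nabla F\|>\epsilon$ whenever $|\langle U_T,\theta\rangle|<\lambda$.

For $\|\theta\|>r$, we have

$$\|\nabla f_i\|,\ \|\nabla F\|\ge\kappa r-B,\qquad\|\nabla^2f_i\|\le B+\kappa,\qquad\|\nabla f_i-\nabla F\|\le2B.$$

Since $\varphi$ is unbounded, a large $r$ ensures (2), the asserted form of (3), and $\|\nabla F\|>\epsilon$ at all such points.

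*The random rotation.* Draw $U$ uniformly. Consider an auxiliary run in which round $t\le T$ is answered with $U_{t+1},\dots,U_T$ replaced by zero. Its queries in round $t$ depend only on the seed and on $U_0,\dots,U_{t-1}$. Given these, each $U_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension $d-t$. For each such query $\theta$, Markov's inequality gives

$$\Pr\big(|\langle U_j,\pi(\theta)\rangle|\ge\lambda\big)\le\frac{4r^2}{\lambda^2(d-T)}.$$

There are at most $NT^2$ such events. For large $d$, none occurs with probability at least $3/4$.

In that case, (H3) shows that the auxiliary and true objectives agree in a neighborhood of each query. By induction on the round, the two runs coincide. Every query also has $|\langle U_T,\pi(\theta)\rangle|<\lambda$, so $\|\nabla F(\theta)\|>\epsilon$. Averaging over $U$ yields a fixed $U$ for which the success probability is at most $1/4$. ∎

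## Appendix D: Proof of Theorem 2

Since $\Psi(s)-\Psi(s/2)\ge3s^2/(8\varphi(s))$ and $\Psi_\infty<\infty$,

$$s^2/\varphi(s)\to0\qquad\text{as }s\to\infty.\tag{24}$$

In particular, $\varphi$ is unbounded. By Lemma 9, it suffices to construct a $T$-hard family for every $T$. Fix $T$ and a small $\varsigma>0$.

**Part (a).** We place a chain on a steep slope, where (24) makes its range negligible, and then flatten the slope with ramps.

Choose $a\ge1$ with $6T\max|\omega'|/a\le1/2$, and let

$$\hat H(\xi)=\omega(\xi_T/a)H(\xi)-\chi(\xi_T).$$

For $|\xi_T|\le2$, we have $\nabla\hat H=\nabla\tilde H$. For $|\xi_T|\ge2$, Lemma 7 gives $\partial_T\hat H\le1/2-1$. Thus $\|\nabla\hat H\|\ge1/2$ everywhere. For $|\xi_T|\ge3a$, the function $\hat H$ depends only on $\xi_T$ and has slope $-1$. Let $C_T$ bound both $|\hat H|$ and $\|\nabla^2\hat H\|$ on the slab $|\xi_T|\le3a$.

Put $\lambda=2C_TG/\varphi(G/2)$. By (24), we can choose $G\ge4N\epsilon$ so large that $C_TG\lambda\le\varsigma$. Let $P$ be a ramp from slope $0$ to slope $G$, and define

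$$h(\xi)=\begin{cases}G\lambda\,\hat H(\xi/\lambda),&|\xi_T|\le3a\lambda,\\[2pt]-\operatorname{sign}(\xi_T)\big[G\lambda\chi(3a)+P(l)-P(l+3a\lambda-|\xi_T|)\big],&|\xi_T|\ge3a\lambda.\end{cases}$$

The pieces join in a $C^2$ manner because $P'(l)=G$ and $P''(l)=0$.

On the first piece, $\|\nabla h\|\ge G/2$ and $\|\nabla^2h\|\le C_TG/\lambda=\varphi(G/2)/2$. On the second piece, Lemma 8 applies. So $h$ satisfies (H2).

The first two derivatives of $h$ are bounded, and each $\partial_th$ vanishes when $|\xi_t|$ is large. Hence $\langle\nabla h,\xi\rangle$ is bounded. We also have

$$|h(0)|\le\varsigma,\qquad\sup|h|\le\Psi_\infty+2\varsigma.\tag{25}$$

Take $h_1=h$ and $h_i=0$ for $i>1$. The average gap is at most $(\Psi_\infty+3\varsigma)/N$, so (H1) holds for small $\varsigma$. Lemma 7 gives (H3), and $G/(2N)\ge2\epsilon$ gives (H4).

**Part (b).** We add a coordinate $z$ that leads from a gentle slope to the function $h$ above.

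For a large $G'>2\epsilon$, build a nondecreasing $C^2$ function $\Pi$ with $\Pi(0)=0$ from three pieces:

- a ramp from slope $2\epsilon$ to slope $G'$ on $(-\infty,z_1]$;
- a linear piece on $[z_1,z_2]$, where $z_2=z_1+\varsigma/G'$;
- a reflected ramp from slope $G'$ to slope $0$ on $[z_2,\infty)$.

By Lemma 8, $\sup\Pi\le2\Psi_\infty+3\varsigma$. Give every agent the function

$$\tilde h(z,\xi)=-\Pi(z)+\sigma\big(G'(z-z_1)/\varsigma\big)\,\big(h(\xi)-\sup h\big).$$

For $z\le z_1$, this equals $-\Pi(z)$. For $z\ge z_2$, it is a separable sum of two functions satisfying (H2), so its Hessian is block diagonal and (H2) is inherited. For $z_1\le z\le z_2$, we have $\partial_z\tilde h\le-G'$. There, with $h$ and $\varsigma$ fixed, the Hessian norm is at most a constant times $1+G'^2$. By (24), this is at most $\varphi(G')/2$ for large $G'$. Thus (H2) holds everywhere.

If $z\le z_2$, then $\partial_z\tilde h\le-2\epsilon$. If $z\ge z_2$, then $\nabla_\xi\tilde h=\nabla h$. These facts give (H4), and (H3) is inherited from $h$.

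The product $z\,\partial_z\tilde h$ is nonnegative for $z\le0$ and vanishes for large $z$. By (25), the gap is at most $4\Psi_\infty+7\varsigma$. So (H1) holds for small $\varsigma$.

Finally, $\|\nabla\tilde h(0)\|=2\epsilon$, and identical objectives satisfy (3) for every $\ell$ and $b$. ∎

## Appendix E: Proof of Theorem 3

Opposite slopes in the $z$ direction let the local objectives have large curvature while their average has a small gradient. Liang and Luo [5] use this device with linear terms, which make the $f_i$ unbounded below. Here each slope must eventually flatten, so another agent has to carry the chain where it does.

In both parts, $c_1\in(0,1)$ is a small absolute constant. We construct a $T$-hard family, so that $K^\star\ge T+1$ by Lemma 9. This inequality is trivial when $T=0$.

**Part (a).** Set

$$G=\Psi^{-1}\Big(\frac{(1-\delta)N\Delta}2\Big),\qquad L=c_1\varphi(G),\qquad A=\frac{c_1\delta^2N\Delta}{64},\qquad a=\sqrt{A/L},$$

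$$g=2N\epsilon,\qquad\lambda=g/L,\qquad T=\Big\lfloor\frac{AL}{12g^2}\Big\rfloor.$$

By Lemma 7, the function $W(\xi)=g\lambda(H(\xi/\lambda)+6T)$ satisfies

$$0\le W\le A,\qquad\|\nabla W\|\le\bar C\sqrt{AL},\qquad\|\nabla^2W\|\le\bar CL.$$

Let $P$ be a ramp from slope $0$ to slope $G$ with $\varsigma=A$. Define

$$h_1(z,\xi)=P(l+a+z)+\sigma(1+z/a)W(\xi),\qquad h_2(z,\xi)=h_1(-z,\xi),$$

and let $h_i=0$ for $i>2$.

For $z\le-a$, the function $h_1$ is a ramp in $z$. For $z\ge-a$, the ramp is linear, $\partial_zh_1\ge G$, and

$$\|\nabla^2h_1\|\le\bar C\big(A/a^2+\sqrt{AL}/a+L\big)=3\bar CL\le\varphi(G)/2.$$

This proves (H2). Condition (H3) follows from Lemma 7. Since $\sigma(1+z/a)+\sigma(1-z/a)\ge1$, we have $\|\nabla_\xi\bar h\|\ge\|\nabla W\|/N$, which gives (H4).

For the gap, $G^2\le2\varphi(G)\Psi(G)\le\varphi(G)N\Delta$ implies $Ga\le\delta N\Delta/8$. Since $h_1\ge0$,

$$h_1(0)-\inf h_1\le\Psi(G)+2A+Ga\le N\Delta/2,$$

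and the same holds for $h_2$. The derivative $\partial_zh_1$ is nonnegative, bounded, and zero for $z\le-l-a$. Together with Lemma 7, this gives the rest of (H1).

Finally, $AL/(12g^2)$ is an absolute constant times $\delta^2\Delta\varphi(G)/(N\epsilon^2)$, as required.

**Part (b).** Set

$$G=\tfrac18\min\{b+\ell\epsilon,\;L_1\Delta\},\qquad L=c_1\varphi(G),\qquad A=\Delta/2,$$

$$g=24\epsilon,\qquad\lambda=g/L,\qquad T=\Big\lfloor\frac{AL}{6g^2}\Big\rfloor.$$

Define

$$W(\xi)=g\lambda\tilde H(\xi/\lambda),\qquad\zeta_i=W(\xi)+(-1)^iGz,\qquad h_i=p(\zeta_i),$$

where $p(t)=A\log(1+e^{t/A})$. Note that $0<p'<1$ and $0<p''\le p'/A$.

Write $p_i=p'(\zeta_i)$, and let $\bar p$ be the average of the $p_i$. Each sign is used by at least a third of the agents. With Lemma 7, this gives

$$p_i\le3\bar p,\qquad\|\nabla\bar h\|\ge\bar p\,\|\nabla W\|\ge\bar p\,g.\tag{26}$$

*Smoothness.* We have $G^2/A\le L_1G/4$ and $\|\nabla W\|^2/A+\|\nabla^2W\|\le\bar CL$. For small $c_1$,

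$$\|\nabla^2h_i\|\le p_i\big(G^2/A+\bar CL\big)\le\tfrac12p_i\varphi(G)\le\tfrac12\varphi(p_iG)\le\tfrac12\varphi(\|\nabla h_i\|).$$

This is (H2). Condition (H3) follows from Lemma 7.

*Large gradients.* If $|\xi_T|<\lambda$, then $|W|\le6Tg\lambda\le A$. So some $\zeta_i\ge-A$, and the corresponding $p_i$ is at least $1/(1+e)\ge1/4$. By (26), $\|\nabla\bar h\|\ge g/12=2\epsilon$, which is (H4).

*Gap.* We have $h_i\ge0$ and $h_i(0)\le p(A)\le2A=\Delta$. The difference $\langle\nabla\zeta_i,w\rangle-\zeta_i$ is bounded, by Lemma 7 and the boundedness of $t\chi'(t)-\chi(t)$. Since $tp'(t)\ge-A$, the quantity $\langle\nabla h_i,w\rangle$ is bounded below. Thus (H1) holds.

*Dissimilarity.* For $b<\infty$, (26) gives

$$\|\nabla h_i-\nabla\bar h\|\le2\bar p\,\|\nabla W\|+4\bar p\,G\le\Big(2+\frac\ell{48}\Big)\|\nabla\bar h\|+\frac b2\le(\ell-1)\|\nabla\bar h\|+\frac b2,$$

where the last step uses $\ell\ge4$.

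Lemma 9 now applies. Since $AL/(6g^2)$ is an absolute constant times $\Delta(L_0+L_1G)/\epsilon^2$, the proof is complete. ∎

## References

[1] Y. Bo and Y. Wang, "Provably convergent decentralized optimization over directed graphs under generalized smoothness," arXiv:2601.03566, 2026.

[2] J. Zhang, T. He, S. Sra, and A. Jadbabaie, "Why gradient clipping accelerates training: A theoretical justification for adaptivity," in *ICLR*, 2020.

[3] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie, "Convex and non-convex optimization under generalized smoothness," in *NeurIPS*, 2023.

[4] A. Tyurin, "Toward a unified theory of gradient descent under generalized smoothness," in *ICML*, 2025.

[5] Y. Liang and L. Luo, "On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization," arXiv:2610.21692, 2026.

[6] L. Luo, X. Cui, T. Jia, and C. Chen, "Decentralized stochastic nonconvex optimization under the $(L_0,L_1)$-smoothness," in *KDD*, 2026.

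[7] L. Mei and J. Zhang, "Clipped stochastic gradient tracking for locally smooth functions," arXiv:2605.17027, 2026.

[8] Y. Demidovich, P. Ostroukhov, G. Malinovsky, S. Horváth, M. Takáč, P. Richtárik, and E. Gorbunov, "Methods with local steps and random reshuffling for generally smooth non-convex federated optimization," arXiv:2412.02781, 2024.

[9] S. Khirirat, A. Sadiev, A. Riabinin, E. Gorbunov, and P. Richtárik, "Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum," arXiv:2410.16871, 2024.

[10] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Transactions on Automatic Control*, vol. 66, no. 1, pp. 1–16, 2021.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.
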